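\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\per}{per}
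\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Mean-Field Price Formation on Sparse Random Networks\\ of Relative Performance Concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fund manager may be compared with only a handful of rivals. We ask whether Fujii's market-clearing mean-field equilibrium still gives the right prices when every agent benchmarks against a bounded number of randomly chosen peers. The market is a binomial tree with a fixed number of dates. Agents have exponential utility and complete information, and the peer weights are bounded. The answer depends on the spectral radius $\rho(s)$ of the matrix of $s$-th absolute moments of the weights. For non-negative weights, under explicit non-degeneracy conditions and outside two critical cases, we prove that the exact equilibrium prices converge to the mean-field prices for all bounded liabilities and order flows if and only if $\min_{1\le s\le2}\rho(s)<1$. The convergence result comes with a rate and also covers signed weights and Fujii's singular equilibria. Above the threshold, the aggregate risk tolerance either diverges or concentrates at no finite value. For one population with non-constant risk aversion and $K\ge2$ peers of weight $\theta/K$ each, the transition occurs at $|\theta|=\sqrt K$.
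\end{abstract}

\section{Introduction}

This paper studies when the price of a stock obeys a law of large numbers if investors care about the performance of a few peers. Portfolio games with relative performance concerns were analyzed, at given prices, by Espinosa \& Touzi~\cite{ET}, Frei \& dos Reis~\cite{FdR} and Lacker \& Zariphopoulou~\cite{LZ}. Bielagk et al.~\cite{BLR} price a derivative in equilibrium among finitely many such agents. For mean-field price formation without relative concerns, see Fujii \& Takahashi~\cite{FT}, Fujii \& Sekine~\cite{FS} and Fujii~\cite{F0}.

Fujii~\cite{F} joins the two theories on a binomial tree. His agents belong to $m$ populations and compare their wealth with the population averages. An $m\times m$ matrix $\Theta$ records the mean strength of these concerns. His main finding is that market clearing removes a singularity of the portfolio game. With one population, the market-clearing mean-field equilibrium (MC-MFE) exists for every strength $\theta\in\R$, and the premium paid for absorbing supply changes sign at $\theta=1$.

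Market clearing supplies a single equation at each node, and it can neutralize only one singular direction. Indeed, \cite{F} observes that there is generally no equilibrium when $\dim\ker(I-\Theta)\ge2$. A network of individual agents has as many directions as it has agents. It is therefore unclear whether the finding concerns networks, or only the device of replacing each peer group by a population average. To decide this, we let each of $\cN$ agents draw a bounded number of peers at random, solve the finite market exactly, and let $\cN\to\infty$.

The available limit theorems do not address this question. Graphon limits of portfolio games, as in Tangpi \& Zhou~\cite{TZ}, take prices as given and let the degrees diverge. Lacker \& Soret~\cite{LS} show in a linear-quadratic model that sparse games need not have the mean-field limit. Recent work on sparse games and economies proceeds through local approximation; see Neuman \& Tuschmann~\cite{NT}, Cirant \& Redaelli~\cite{CR} and Amini \& Wu~\cite{AW}. In our problem the total weight of the chains of $k$ successive comparisons grows like $\theta^k$. For $\theta\ge1$, the range opened up by \cite{F}, distant agents cannot be discarded.

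Let $M(s)_{pk}$ be the expected sum of the $s$-th powers of the absolute weights that an agent of population $p$ puts on peers in population $k$. Let $\rho(s)$ be the spectral radius of $M(s)$. Throughout, the number of dates is fixed, information is complete, and the network is independent of the other data. Our results are the following.
\begin{itemize}[itemsep=2pt]
\item Suppose that $\rho(s)<1$ for some $s\in(1,2]$, that the MC-MFE is non-degenerate, and that no cycle of comparisons has weight exactly one. Then the finite market has a unique equilibrium with probability tending to one, and its prices converge to those of the MC-MFE at rate $\cN^{-(1-1/s)}$ (Theorem~\ref{th-conv}). The weights may have either sign, and $I-\Theta$ may be singular.
\item Suppose that the weights are non-negative, that no cycle has weight one, and that $\rho(s)<1<\rho(1)$ for some $s\in(0,1)$. Then the aggregate risk tolerance tends to $+\infty$ (Theorem~\ref{th-chain}).
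\item Suppose that $\rho>1$ on $[0,2]$, that $M(0)$ is irreducible, and that $I-\Theta$ is invertible. If risk aversion varies within each population, the aggregate risk tolerance concentrates at no finite value. If the total weight given to each population is deterministic, idiosyncratic hedging needs keep the last-period price random (Theorem~\ref{th-amp}).
\item Under all these non-degeneracy conditions, and for weights that are non-negative or bounded by one in modulus, convergence holds for all data if and only if $\min_{[1,2]}\rho<1$ (Theorem~\ref{th-sharp}). We exclude the critical cases $\min_{[1,2]}\rho=1$ and $\min_{[0,2]}\rho=1$.
\end{itemize}
The threshold cannot be read from $\Theta$. Markets with the same MC-MFE can lie on opposite sides of it.

Several ideas come from other fields. Equilibria and prices on networks are linked to Katz--Bonacich centrality by Ballester et al.~\cite{BCZ} and Ghiglino \& Goyal~\cite{GG}. Gabaix~\cite{Ga} and Acemoglu et al.~\cite{ACOT} show how unequal influence lets idiosyncratic shocks survive aggregation. On a branching tree, our condition for convergence is that of Biggins~\cite{B92}, and the three regimes resemble those of Derrida et al.~\cite{DES} for polymers with complex weights. The difficulty here is that a finite network has cycles, and the price depends on all of them.

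To control the cycles we use the characteristic polynomial, following Bordenave et al.~\cite{BCG}, Coste~\cite{Co} and Hachem \& Louvaris~\cite{HL}. Those works, like \cite{BCN}, obtain thresholds based on second moments. We reach the exponents $s<2$ by applying Stein's interpolation method~\cite{St} to the edge weights. For the converse we show, by letting two agents redraw their peers, that a typical agent has an influence of order at least one on another typical agent. This argument rests on the absence of non-trivial fixed points of a smoothing transformation \cite{DL}, and is close in spirit to resonant delocalization \cite{AiW}.

Section~\ref{sec-model} solves the finite market. Section~\ref{sec-conv} proves convergence, and Section~\ref{sec-break} proves its failure. Section~\ref{sec-ex} gives examples, and Section~\ref{sec-end} concludes.

\section{A finite market with a sparse network of concerns}\label{sec-model}

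\subsection{The setup and notation}

The market is that of \cite{F}. There are dates $n=0,\ldots,N$, and cash grows by a factor $\beta$ per period. The stock price $S$ moves on a binomial tree with excess return $R_n:=S_n/S_{n-1}-\beta\in\{u,d\}$, where $-\beta<d<0<u$. The risk-neutral probabilities are $p^\Q:=-d/(u-d)$ and $q^\Q:=1-p^\Q$. The common factor $Y$ is a finite-state Markov chain. A \emph{node} is a history of $(S,Y)$; there are finitely many.

The agents $1,\ldots,\cN$ are divided into populations $\cI_1,\ldots,\cI_m$ of sizes $N_p=w_p\cN$, with $w_p>0$ fixed. We write $p(i)$ for the population of agent $i$. Fix an integer $K\ge1$. Every agent has $mK$ \emph{slots} $e=(k,l)$, where $1\le k\le m$ and $1\le l\le K$. Slot $(k,l)$ of agent $i$ holds a peer $J^i_{k,l}\in\cI_k$ and a weight $\theta^i_{k,l}\in\R$. Weights may vanish, so the effective number of peers may be random.

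\begin{assumption}\label{as-basic}
{\rm(i)} Agent $i$ has risk aversion $\gamma_i\in[\underline\gamma,\overline\gamma]\subset(0,\infty)$ and an idiosyncratic factor $Z^i$, which is Markov given $\gamma_i$. The pairs $(\gamma_i,Z^i)$ are independent, and identically distributed within each population.

{\rm(ii)} The liabilities $F^p(S_0,\ldots,S_N,Y_N,Z^i_N)$ and the supplies per capita $L_n(S_0,\ldots,S_n,Y_n)$ are given by bounded measurable functions.

{\rm(iii)} The arrays $\theta^i=(\theta^i_e)_e$ are independent and bounded, with a law depending only on $p(i)$. The peers $J^i_{k,l}$ are independent and uniform on $\cI_k$.

{\rm(iv)} The weights, the peers, the pairs $(\gamma_i,Z^i)$ and $Y$ are mutually independent. The functions in {\rm(ii)} and the laws of $\theta^i$, $(\gamma_i,Z^i)$ and $Y$ do not depend on $\cN$.
\end{assumption}

This assumption is in force throughout. Put $\tau_i:=1/\gamma_i$, and for $i\in\cI_p$ define
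\begin{equation}\label{eq-def}
A_{ij}:=\sum_e\theta^i_e\,1_{\{J^i_e=j\}},\quad
\Theta_{pk}:=\E\sum_{l}\theta^i_{k,l},\quad
M(s)_{pk}:=\E\sum_l|\theta^i_{k,l}|^s,\quad \bar\tau_p:=\E\tau_i,
\end{equation}
with the convention $0^0=0$. The spectral radius $\rho(s)$ of $M(s)$ is continuous on $[0,2]$.

Constants $C$ may change from line to line and never depend on $\cN$. We write $A_i$ for a row of $A$, $\one$ for the vector of ones, and $\one_p$ for the indicator of $\cI_p$. We write $X=O_P(\ep)$ if $X/\ep$ is bounded in probability as $\cN\to\infty$.

\subsection{Optimization problem and market clearing}

All agents observe the $\sigma$-field $\cG_n$ generated by the network, the risk aversions, and the histories of $S,Y,Z^1,\ldots,Z^\cN$ up to date $n$. A \emph{price system} is an adapted process $(p_n)$ with values in $(0,1)$. Given $\cG_n$, the stock moves up with probability $p_n$, and the next moves of $S,Y,Z^1,\ldots,Z^\cN$ are independent. We describe a price system by its \emph{premium}
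\[
\ell_n:=\log\frac{p_n\,q^\Q}{(1-p_n)\,p^\Q},
\]
which has the sign of the expected excess return. At a fixed node, an adapted quantity is a function of the network and of $(\gamma_i,Z^i)_i$. Our limit theorems refer to the law of these variables, which does not depend on the price system.

Agent $i$ invests an adapted amount $\phi^i_n$ in the stock. Her wealth satisfies $X^i_n=\beta X^i_{n-1}+\phi^i_{n-1}R_n$, with $X_0^i$ given. She maximizes
\begin{equation}\label{eq-util}
\E\Bigl[-\exp\Bigl(-\gamma_i\Bigl(X^i_N-\sum_jA_{ij}X^j_N-F^{p(i)}\Bigr)\Bigr)\Bigm|\cG_0\Bigr].
\end{equation}

\begin{definition}
An equilibrium consists of a price system and strategies such that each $\phi^i$ maximizes \eqref{eq-util}, given the price system and the benchmark $\sum_jA_{ij}X^j_N$, and such that $\sum_i\phi^i_n=\cN L_n$ for $0\le n<N$.
\end{definition}

An agent may happen to draw herself as a peer. If $A_{ii}\ne1$, letting her take this into account changes nothing, since she controls $\phi^i-\sum_jA_{ij}\phi^j$ freely in either case.

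Let $b_n:=\beta^{N-n}(u-d)$ and $H(\ell):=\log(p^\Q e^\ell+q^\Q)-p^\Q\ell$. The function $H$ is non-negative and $1$-Lipschitz. Given a price system, set $v^i_N:=\gamma_iF^{p(i)}$ and
\begin{equation}\label{eq-rec}
\begin{aligned}
v^{i,+}_{n-1}&:=\log\E[e^{v^i_n}\mid\cG_{n-1},R_n=u],&
v^{i,-}_{n-1}&:=\log\E[e^{v^i_n}\mid\cG_{n-1},R_n=d],\\
h^i_{n-1}&:=v^{i,+}_{n-1}-v^{i,-}_{n-1},&
v^i_{n-1}&:=p^\Q v^{i,+}_{n-1}+q^\Q v^{i,-}_{n-1}-H(\ell_{n-1}).
\end{aligned}
\end{equation}
We call $h^i$ the \emph{hedging need} of agent $i$. With $\adj$ denoting the adjugate matrix, put
\[
c^\top:=\one^\top\adj(I-A),\qquad \cU:=\{c^\top\tau\ne0\},\qquad
\cT^\cN:=\frac1\cN\one^\top(I-A)^{-1}\tau .
\]
We call $\cT^\cN$ the \emph{aggregate risk tolerance}, and set it equal to $\infty$ when $I-A$ is singular.

\begin{proposition}\label{pr-finite}
Given the network and the risk aversions, there is exactly one equilibrium if and only if $c^\top\tau\neq0$. In that case it is determined by \eqref{eq-rec} and
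\begin{equation}\label{eq-price}
\ell_{n-1}=\frac{b_n\,\cN\det(I-A)\,L_{n-1}-\sum_ic_i\tau_ih^i_{n-1}}{c^\top\tau}.
\end{equation}
\end{proposition}

\begin{proof}
As in \cite{ET,FdR}, we pass to the relative positions $\psi:=(I-A)\phi$. The relative wealth $X':=(I-A)X$ satisfies $X'^{\,i}_n=\beta X'^{\,i}_{n-1}+\psi^i_{n-1}R_n$. By induction, $v^i_n$ is finite and bounded above. Since $p^\Q u+q^\Q d=0$, the inequality between weighted arithmetic and geometric means gives
\[
p_{n-1}e^{-xu+v^{i,+}_{n-1}}+(1-p_{n-1})e^{-xd+v^{i,-}_{n-1}}\ge e^{v^i_{n-1}},\qquad x\in\R,
\]
with equality exactly when $x(u-d)=\ell_{n-1}+h^i_{n-1}$. Apply this with $x=\gamma_i\beta^{N-n}\psi^i_{n-1}$ to the successive conditional expectations of the positive process $\exp(-\gamma_i\beta^{N-n}X'^{\,i}_n+v^i_n)$. It follows that the unique optimal choice is $\psi^i_{n-1}=\tau_i(\ell_{n-1}+h^i_{n-1})/b_n$.

An equilibrium is therefore an adapted solution of the linear systems
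\[
b_n(I-A)\phi_{n-1}-\ell_{n-1}\tau=(\tau_ih^i_{n-1})_i,\qquad \one^\top\phi_{n-1}=\cN L_{n-1}.
\]
Here $h_{n-1}$ depends only on later premia. The determinant of each system is a non-zero multiple of $c^\top\tau$. If $c^\top\tau\ne0$, backward induction gives a unique solution, and multiplication by $c^\top$ gives \eqref{eq-price}. Otherwise, any equilibrium can be altered at date $0$ by a vector in the kernel.
\end{proof}

When $F=0$, the variables $v^i_n$ and $h^i_n$ do not depend on $i$, and \eqref{eq-price} becomes
\begin{equation}\label{eq-noF}
\ell_{n-1}=b_nL_{n-1}/\cT^\cN-h_{n-1},\qquad h_{N-1}=0 .
\end{equation}

\subsection{Market-clearing mean-field equilibrium}

Put $\bar c^\top:=w^\top\adj(I-\Theta)$.

\begin{assumption}\label{as-mfe}
$\bar c^\top\bar\tau\neq0$.
\end{assumption}

This always holds when $m=1$. If $I-\Theta$ is invertible, it says that $\cT:=w^\top(I-\Theta)^{-1}\bar\tau\ne0$, which is the hypothesis of \cite[Theorem 3.2]{F}. If the kernel has dimension one, the adjugate is a non-zero multiple of the product of the right and left null vectors, and we obtain the hypothesis of \cite[Theorem 3.3]{F}. In both cases the premium of the MC-MFE given by these theorems can be written as
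\begin{equation}\label{eq-mfe}
\bar\ell_{n-1}=\frac{b_n\det(I-\Theta)L_{n-1}-\sum_p\bar c_p\,\E^p[\tau_i\bar h^i_{n-1}]}{\bar c^\top\bar\tau}.
\end{equation}
Here $\bar v^i,\bar h^i$ are defined by \eqref{eq-rec} with $\bar\ell$ in place of $\ell$. They are $\log V^p$ and $\log f^p$ in the notation of \cite{F}. The symbol $\E^p$ denotes expectation over the data of an agent of population $p$, at a fixed node. The premium $\bar\ell_n$ and the corresponding probability $\bar p_n$ are deterministic at each node.

\section{Convergence to the mean-field equilibrium}\label{sec-conv}

By \eqref{eq-price}, we must show that $c$ is spread over many agents and has the right sum over each population. We estimate determinants rather than $(I-A)^{-1}$, whose entries need not be integrable.

\subsection{Moments of determinants}

For an $m\times m$ matrix $B$, let $B^\sharp$ be the $\cN\times\cN$ matrix with entries $B_{p(i)p(j)}/N_{p(j)}$. This operation preserves products and traces, and $\E A=\Theta^\sharp$. The matrix $\Pi:=I_m^\sharp$ is the orthogonal projection onto the vectors that are constant on populations.

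Let $\Sigma$ be a non-negative $m\times m$ matrix, and let $t\ge1$ be such that $t\Sigma$ has spectral radius less than one. A permutation is a family of disjoint cycles, so the permanents of the principal submatrices of $\Sigma^\sharp$ satisfy
\begin{equation}\label{eq-per}
\sum_{U\subset\{1,\ldots,\cN\}}t^{|U|}\per\Sigma^\sharp_{UU}\le\exp\Bigl(\sum_{k\ge1}\frac{t^k\tr\Sigma^k}{k}\Bigr)<\infty.
\end{equation}
Moreover, $\sum_{k\ge0}(\Sigma^\sharp)^k$ has bounded row and column sums.

View the network as a directed multigraph with one edge $i\to J^i_e$ of weight $\theta^i_e$ for each slot. Let $A(\cdot)$ denote the product of the weights of a set of edges. The expansion of a determinant over permutations gives
\begin{equation}\label{eq-exp}
\det(I-A)=\sum_{\cC}(-1)^{\#\cC}A(\cC),\qquad
\adj(I-A)_{ji}=\sum_{\omega:j\to i}A(\omega)\sum_{\cC\cap\omega=\emptyset}(-1)^{\#\cC}A(\cC).
\end{equation}
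Here $\cC$ runs over families of vertex-disjoint cycles, $\#\cC$ is the number of cycles, and $\omega$ runs over self-avoiding paths, including those of length zero. The inner sum is over families sharing no vertex with $\omega$. Each term uses at most one slot of each agent.

\begin{lemma}\label{le-L2}
Let $\Sigma\ge0$ have spectral radius less than one, and let $R\ge1$. Let $B$ be a complex random matrix with independent rows. Suppose that $\E B=\Theta_0^\sharp$ with $\|\Theta_0\|\le R$, and that
\begin{equation}\label{eq-cov}
\E|(B_i-\E B_i)x|^2\le\sum_j\Sigma^\sharp_{ij}|x_j|^2+R\|\Pi x\|_2^2,\qquad x\in\mathbb C^\cN .
\end{equation}
Then $\E|\det(I-B)|^2\le C$, where $C$ depends only on $\Sigma$, $R$ and $w$.
\end{lemma}

\begin{proof}
Let $\Xi:=B-\E B$. The function $z\mapsto\det(I-z\Theta_0^\sharp-\Xi)$ is a polynomial of degree at most $m$. By Lagrange interpolation, it suffices to bound its second moment for $|z|\le1/(2R)$. For such $z$ we have $(I-z\Theta_0^\sharp)^{-1}=I+B_0^\sharp$ with $\|B_0\|\le1$, and
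\[
\det(I-z\Theta_0^\sharp-\Xi)=\det(I-z\Theta_0)\det(I-\Xi'),\qquad \Xi':=\Xi(I+B_0^\sharp).
\]
Choose $\ep\in(0,1)$ such that $\Sigma_\ep:=(1+\ep)\Sigma+\ep\one\one^\top$ has spectral radius less than one. Since $\|B_0^\sharp x\|_2\le C\|\Pi x\|_2$, there is a constant $R'\ge1$ such that $\E|\Xi'_ix|^2\le Q_{i,R'}(x)$, where
\[
Q_{i,t}(x):=(1+\ep)\sum_j\Sigma^\sharp_{ij}|x_j|^2+t\|\Pi x\|_2^2 .
\]
The rows of $\Xi'$ are independent and centered. Its principal minors are therefore orthogonal in $L^2$, and
\[
\E|\det(I-\Xi')|^2=\sum_U\E|\det\Xi'_{UU}|^2 .
\]

Fix $U\ne\emptyset$. Expanding the determinant shows that $\E|\det\Xi'_{UU}|^2$ is a multilinear function $\mathcal D$ of the Hermitian forms $x\mapsto\E|\Xi'_ix|^2$ on $\mathbb C^U$, $i\in U$. Any positive semidefinite forms can be realized by independent Gaussian rows. Hence $\mathcal D$ is non-negative on such forms, and thus monotone. It vanishes if more than $m$ of its arguments equal $\|\Pi x\|_2^2$, because the corresponding rows lie in a space of dimension at most $m$. On diagonal forms it is the permanent of their coefficients.

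It follows that $P(t):=\mathcal D((Q_{i,t})_{i\in U})$ is a polynomial of degree at most $m$ with non-negative coefficients. For $x$ supported on $U$, the Cauchy--Schwarz inequality gives $\|\Pi x\|_2^2\le|U|\sum_j|x_j|^2/N_{p(j)}$. Consequently
\[
\E|\det\Xi'_{UU}|^2\le P(R')\le\Bigl(\frac{R'|U|}{\ep}\Bigr)^mP\Bigl(\frac\ep{|U|}\Bigr)\le\Bigl(\frac{R'|U|}{\ep}\Bigr)^m\per(\Sigma_\ep^\sharp)_{UU}.
\]
The sum over $U$ is bounded, by \eqref{eq-per} with some $t>1$.
\end{proof}

For $\zeta\in\mathbb C$, put $D(\zeta):=\det(I-\zeta A)$ and $c(\zeta)^\top:=\one^\top\adj(I-\zeta A)$. Define also the centered totals $\chi^k_i:=\sum_l\theta^i_{k,l}-\Theta_{p(i)k}$.

\begin{lemma}\label{le-Ls}
Let $s\in[1,2]$ and $r>0$ satisfy $r^s\rho(s)<1$. Uniformly in $|\zeta|\le r$ and $1\le k\le m$,
\[
\E|D(\zeta)|^s\le C,\qquad \E\sum_i|c_i(\zeta)|^s\le C\cN,\qquad \E|c(\zeta)^\top\chi^k|^s\le C\cN .
\]
\end{lemma}

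\begin{proof}
Put $\Sigma:=r^sM(s)$. For $1/2\le\operatorname{Re}z\le1$, replace every non-zero weight $\vartheta=\zeta\theta^i_e$ of $\zeta A$ by $\vartheta|\vartheta|^{sz-1}$. Call the resulting matrix $A^{(z)}$, and put $D_z:=\det(I-A^{(z)})$ and $c_z^\top:=\one^\top\adj(I-A^{(z)})$. We leave $\chi^k$ unchanged. For fixed $\cN$ these objects are bounded and analytic in $z$, and $A^{(1/s)}=\zeta A$.

If $\operatorname{Re}z=1$, the new weights have modulus $|\vartheta|^s$. Taking absolute values in \eqref{eq-exp} and using \eqref{eq-per}, we get
\[
\E|D_z|\le C,\qquad \E\|c_z\|_1\le C\cN,\qquad \E|c_z^\top\chi^k|\le C\cN .
\]

If $\operatorname{Re}z=1/2$, the new weights have squared modulus $|\vartheta|^s$. Since different slots have independent peers,
\[
\E|A^{(z)}_ix|^2\le\sum_j\Sigma^\sharp_{ij}|x_j|^2+C\|\Pi x\|_2^2 .
\]
Let $\chi$ be zero, or $\chi^k$, or a vector of independent random signs independent of the network. The matrix $B:=A^{(z)}+\cN^{-1/2}\chi\one^\top$ has independent rows and the same mean as $A^{(z)}$. As $|\one^\top x|^2\le\cN\|\Pi x\|_2^2$, it satisfies \eqref{eq-cov} with $\Sigma$ slightly enlarged. Moreover, $\det(I-B)=D_z-\cN^{-1/2}c_z^\top\chi$. Lemma~\ref{le-L2} now gives
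\[
\E|D_z|^2\le C,\qquad \E\|c_z\|_2^2\le C\cN,\qquad \E|c_z^\top\chi^k|^2\le C\cN .
\]

We use the three-lines theorem in the following form \cite{St}. If $\Psi_z$ is a bounded analytic family on a finite measure space, with $\int|\Psi_z|\le a$ for $\operatorname{Re}z=1$ and $\int|\Psi_z|^2\le a$ for $\operatorname{Re}z=1/2$, then $\int|\Psi_{1/s}|^s\le a$. This yields the three bounds. For $c_z$, the measure is the product of $\PP$ and counting measure.
\end{proof}

\subsection{Short cycles}

For $k\ge1$, define a finite measure $\nu_k$ on $\R$ by
\[
\int f\,d\nu_k:=\frac1k\sum_{p_1,\ldots,p_k}\ \sum_{l_1,\ldots,l_k}\E f\bigl(\theta^{(1)}_{p_2,l_1}\theta^{(2)}_{p_3,l_2}\cdots\theta^{(k)}_{p_1,l_k}\bigr),
\]
where the $\theta^{(j)}$ are independent arrays with the laws of the populations $p_j$. Then $\int x\,d\nu_k=\tr\Theta^k/k$ and $\int|x|^sd\nu_k=\tr M(s)^k/k$.

\begin{assumption}[No cycle of weight one]\label{as-cycle}
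$\nu_k(\{1\})=0$ for every $k\ge1$.
\end{assumption}

This holds if all weights are less than one in modulus, or if their laws have no non-zero atoms. If all weights are multiplied by a common parameter, it fails for at most countably many values of that parameter.

\begin{lemma}\label{le-poisson}
Let $\mathcal P_k$ be independent Poisson processes with intensities $\nu_k$.

{\rm(a)} The Taylor coefficients of $D$ converge jointly in law to those of the formal product $\prod_k\prod_{x\in\mathcal P_k}(1-\zeta^kx)$.

{\rm(b)} Let $s\in[1,2]$ and $r>1$ satisfy $r^s\rho(s)<1$. Then $D(\zeta)$ converges in law to $\det(I-\zeta\Theta)W(\zeta)$, locally uniformly on $\{|\zeta|<r\}$, for a random analytic function $W$. Under Assumption~\ref{as-cycle}, $W(1)\ne0$ almost surely.
\end{lemma}

\begin{proof}
We adapt the argument of \cite{Co}.

(a) A fixed multigraph with $a$ vertices and $a'$ edges has $O(\cN^{a-a'})$ copies in expectation. A union of distinct cycles that are not pairwise vertex-disjoint has $a'>a$. Hence, with probability tending to one, the cycles of length at most $k$ are disjoint. On this event the coefficients of $D$ up to order $k$ are those of $\prod_\omega(1-\zeta^{|\omega|}A(\omega))$, the product being over these cycles.

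Count the cycles of given lengths with weights in given disjoint Borel sets. In a joint factorial moment of these counts, overlapping cycles contribute $O(1/\cN)$. Disjoint cycles involve different agents and are independent. The moment thus converges to the corresponding product of values of the $\nu_k$. So the point processes of cycle weights converge jointly to the $\mathcal P_k$, and (a) follows.

(b) Put $y_k:=\sum_{x\in\mathcal P_k}x-\tr\Theta^k/k$. As a formal series, the product in (a) equals $\det(I-\zeta\Theta)W(\zeta)$, where
\[
W(\zeta):=\exp\Bigl(-\sum_k\zeta^ky_k\Bigr)\prod_k\prod_{x\in\mathcal P_k}(1-\zeta^kx)e^{\zeta^kx}.
\]
Independent centered variables satisfy $\E|\sum_j\xi_j|^s\le2\sum_j\E|\xi_j|^s$ \cite{vBE}. Split $\mathcal P_k$ into $j$ independent processes of intensity $\nu_k/j$ and let $j\to\infty$. This gives $\E|y_k|^s\le C\int|x|^sd\nu_k\le C\rho(s)^k$. Hence, almost surely,
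\[
\sum_kr^k|y_k|<\infty,\qquad \sum_k\sum_{x\in\mathcal P_k}|r^kx|^s<\infty .
\]
As $s\le2$, the product defining $W$ converges on the disc. It vanishes at $\zeta=1$ only if some $x$ equals one. Finally, Lemma~\ref{le-Ls} and Cauchy's formula show that $D$ is tight as a random analytic function on the disc, and (a) identifies the limit.
\end{proof}

\subsection{Convergence of the equilibrium prices}

\begin{theorem}\label{th-conv}
Let Assumptions~\ref{as-basic}, \ref{as-mfe} and \ref{as-cycle} hold, and suppose that $\rho(s)<1$ for some $s\in(1,2]$. Then the finite market has a unique equilibrium with probability tending to one. At every date and node,
\[
|p_n-\bar p_n|=O_P\bigl(\cN^{-(1-1/s)}\bigr).
\]
\end{theorem}

\begin{proof}
Put $\ep:=\cN^{-(1-1/s)}$, and choose $r>1$ with $r^s\rho(s)<1$.

\smallskip\noindent\textbf{(Step 1): The weights in the price.} Define the polynomials
\[
\kappa_p(\zeta):=\cN^{-1}c(\zeta)^\top\one_p,\qquad \bar c(\zeta)^\top:=w^\top\adj(I-\zeta\Theta),\qquad
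\sigma:=\kappa^\top\bar\tau,\qquad\bar\sigma:=\bar c^\top\bar\tau .
\]
We have $c(\zeta)^\top(I-\zeta A)\one_k=D(\zeta)N_k$ and $A\one_k=\sum_p\Theta_{pk}\one_p+\chi^k$. Therefore
\begin{equation}\label{eq-sum}
\bigl(\kappa(\zeta)^\top(I-\zeta\Theta)\bigr)_k=D(\zeta)w_k+\zeta\,\cN^{-1}c(\zeta)^\top\chi^k .
\end{equation}
By Lemma~\ref{le-Ls}, the last term is $O(\ep)$ in $L^1$.

Take a circle centered at $1$, inside $\{|\zeta|<r\}$, on which $\det(I-\zeta\Theta)\neq0$. Uniformly on this circle, and with errors measured in $L^1$,
\[
\kappa=W^\cN\bar c+O(\ep),\qquad \sigma=W^\cN\bar\sigma+O(\ep),\qquad\text{where } W^\cN(\zeta):=\frac{D(\zeta)}{\det(I-\zeta\Theta)} .
\]
The polynomials $\bar\sigma\kappa-\sigma\bar c$ and $\bar\sigma D-\sigma\det(I-\zeta\Theta)$ are thus $O(\ep)$ on the circle. By the mean value property they are $O(\ep)$ at $\zeta=1$, whether or not $I-\Theta$ is singular. The same property and Lemma~\ref{le-poisson} show that $\sigma(1)$ converges in law to $W(1)\bar\sigma(1)$. This limit is almost surely non-zero, so $1/\sigma(1)=O_P(1)$.

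From now on $\zeta=1$. Put $\alpha:=c/(\cN\sigma)$ and $\Lambda:=D/\sigma$. These depend on the network only. The preceding estimates and Lemma~\ref{le-Ls} give
\begin{equation}\label{eq-alpha}
\|\alpha\|_s+\sum_p\Bigl|\alpha^\top\one_p-\frac{\bar c_p}{\bar c^\top\bar\tau}\Bigr|+\Bigl|\Lambda-\frac{\det(I-\Theta)}{\bar c^\top\bar\tau}\Bigr|=O_P(\ep).
\end{equation}

\smallskip\noindent\textbf{(Step 2): Backward induction.} Fix $R$, and condition on a network for which the left side of \eqref{eq-alpha} is at most $R\ep$. Constants may now depend on $R$. We have $\|\alpha\|_2\le\|\alpha\|_s\le R\ep$, and $\|\alpha\|_1\le R$ by H\"older's inequality. The variable $\alpha^\top\tau$ has mean one and variance at most $C\ep^2$. So the event $\mathcal E:=\{\alpha^\top\tau\ge1/2\}$ has probability at least $1-C\ep^2$. It belongs to $\cG_0$ and is contained in $\cU$. On it,
\begin{equation}\label{eq-norm}
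(\alpha^\top\tau)\,\ell_{n-1}=b_n\Lambda L_{n-1}-\sum_i\alpha_i\tau_i\bar h^i_{n-1}-\sum_i\alpha_i\tau_i(h^i_{n-1}-\bar h^i_{n-1}).
\end{equation}
By backward induction, all $v^i_n$ and $\ell_n$ are bounded by a constant on $\mathcal E$.

Let $\delta_n$ be the maximum of $\E[1_{\mathcal E}|v^i_n-\bar v^i_n|]$ over the agents and the nodes of date $n$. The map $v\mapsto\log\E[e^v\mid\cdot\,]$ is Lipschitz in $L^1$ on uniformly bounded variables. Hence $\E[1_{\mathcal E}|v^{i,\pm}_{n-1}-\bar v^{i,\pm}_{n-1}|]\le C\delta_n$, and the last sum in \eqref{eq-norm} is at most $C\delta_n$ in $L^1(\mathcal E)$.

At a fixed node the variables $\tau_i\bar h^i_{n-1}$ are bounded and independent. The first sum in \eqref{eq-norm} therefore has variance at most $C\ep^2$. By \eqref{eq-alpha} and \eqref{eq-mfe}, the first two terms on the right differ from $\bar\ell_{n-1}$ by $O(\ep)$ in $L^1$. We obtain
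\[
\E[1_{\mathcal E}|\ell_{n-1}-\bar\ell_{n-1}|]\le C(\ep+\delta_n),\qquad \delta_{n-1}\le C(\ep+\delta_n).
\]
Since $\delta_N=0$, all these quantities are $O(\ep)$. The probability $p_n$ is a Lipschitz function of $\ell_n$, and $R$ was arbitrary. The theorem follows.
\end{proof}

\begin{remark}
Each benchmark still consists of a few agents when $\cN$ is large, and it is never close to a population average in any systematic way. Averaging takes place only in the market-clearing condition. The theorem places no separate restriction on the spectral radius of $\Theta$, so the series $\sum_kA^k$ may diverge.
\end{remark}

\section{Breakdown of the mean-field equilibrium}\label{sec-break}

We now suppose that $\rho>1$ on $[1,2]$. The mechanism of failure depends on the values of $\rho$ on $[0,1]$.

\subsection{Rare chains of strong concerns}

\begin{theorem}\label{th-chain}
Let Assumptions~\ref{as-basic} and \ref{as-cycle} hold, with non-negative weights. Suppose that $\rho(s)<1<\rho(1)$ for some $s\in(0,1)$. Then the equilibrium exists and is unique with probability tending to one, and $\cT^\cN\to+\infty$ in probability. If $F=0$, then $p_n\to p^\Q$ in probability at every node, whatever the supply $L$.
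\end{theorem}

\begin{proof}
We repeatedly use $(\sum x_j)^s\le\sum x_j^s$ for $x_j\ge0$. Let $E_k$ be the sum of $A(\cC)$ over the families $\cC$ of total length greater than $k$. By \eqref{eq-per}, $\E E_k^s\le Ct^{-k}$ for some $t>1$. Together with Lemma~\ref{le-poisson}(a), this shows that $D:=\det(I-A)$ converges in law to $\prod_k\prod_{x\in\mathcal P_k}(1-x)$. The product converges absolutely, because $\sum_k\int x^sd\nu_k<\infty$, and no factor vanishes. Hence $1/D=O_P(1)$.

Let $B_k$ be the total weight of the self-avoiding paths that meet a cycle of length at most $k$. We claim that $\E B_k^s\le C_k$. The expected number of sets $U$ with $|U|\le k$ that are the vertex set of a cycle is bounded. Whether $U$ is such a set depends only on the slots of the agents in $U$. Condition on these slots, and cut a path that meets $U$ at its visits to $U$. The first piece ends in $U$ and uses only slots of other agents. Each of the at most $k$ later pieces starts with one of the boundedly many slots of $U$, and then uses only slots of other agents. Since $\sum_j(M(s)^\sharp)^j$ has bounded row and column sums, the conditional expectation of $\sum_{\omega\cap U\neq\emptyset}A(\omega)^s$ is at most $C_k$. This proves the claim.

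Put $V:=\sum_\omega A(\omega)\tau_{\mathrm{end}(\omega)}$, the sum being over all self-avoiding paths. The inner sum in \eqref{eq-exp} always differs from $D$ by at most $E_0$. If $\omega$ meets no cycle of length at most $k$, it differs from $D$ by at most $E_k$. Therefore
\begin{equation}\label{eq-V}
|c^\top\tau-DV|\le E_kV+E_0B_k/\underline\gamma .
\end{equation}
For fixed $j$, the total weight of the self-avoiding paths of length $j$ has mean $\cN(w^\top\Theta^j\one+o(1))$. Its variance is $O(\cN)$, since disjoint paths are independent and the union of two intersecting paths is connected. As $\Theta=M(1)$ and $\rho(1)>1$, we have $w^\top\Theta^j\one\to\infty$. Thus $V/\cN\to\infty$ in probability.

Letting first $\cN\to\infty$ and then $k\to\infty$ in \eqref{eq-V} gives $c^\top\tau/(DV)\to1$ in probability. Hence $\PP(\cU)\to1$ and $\cT^\cN=c^\top\tau/(\cN D)\to+\infty$. If $F=0$, the solution of \eqref{eq-rec} and \eqref{eq-noF} is a continuous function of $1/\cT^\cN$, and it vanishes when $1/\cT^\cN=0$.
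\end{proof}

\subsection{Amplification of idiosyncratic shocks}

In this subsection the weights may have either sign.

\begin{assumption}\label{as-amp}
$M(0)$ is irreducible, $I-\Theta$ is invertible, and $\rho(s)>1$ for all $s\in[0,2]$.
\end{assumption}

We first construct a bounded measure of dispersion that increases under one round of comparisons. Put
\[
f_0(y):=\frac{y^2}{1+y^2}=\int(1-\cos ty)\,\tfrac12e^{-|t|}dt .
\]
For a vector of functions $f=(f_1,\ldots,f_m)$, define $(Tf)_k(y):=\sum_p\sum_l\E^pf_p(\theta^i_{k,l}y)$.

\begin{lemma}\label{le-f}
Under Assumption~\ref{as-amp} there are $\lambda>1$ and functions $f_1,\ldots,f_m\ge f_0$ such that $Tf\ge\lambda f$. Each $f_p$ is even, bounded, Lipschitz and increasing on $[0,\infty)$. It has the form $f_p(y)=\int(1-\cos ty)\mu_p(dt)$, where $\mu_p$ is a positive measure with $\int(1+t^4)\mu_p(dt)<\infty$.
\end{lemma}

\begin{proof}
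Let $f^0:=(f_0,\ldots,f_0)$. Then $(T^jf^0)_k(y)=\int f_0(ty)\pi_{j,k}(dt)$ for a finite measure $\pi_{j,k}$ on $(0,\infty)$ with bounded support, and $\int t^s\pi_{j,k}(dt)=(\one^\top M(s)^j)_k$. We claim that
\begin{equation}\label{eq-grow}
\int\min(t^2,1)\,\pi_{j,k}(dt)\to\infty\qquad(j\to\infty).
\end{equation}
This is a Chernoff-type estimate, as in \cite{B77}. Setting the weights of modulus less than $\ep$ to zero decreases $\pi_{j,k}$. For small $\ep$ it preserves irreducibility and the inequality $\min_{[0,2]}\rho>1$. So, to prove \eqref{eq-grow}, we may assume that the non-zero weights are bounded away from zero. By the Perron--Frobenius theorem, $\rho$ is then smooth on $\R$, and $j^{-1}\log\int t^s\pi_{j,k}(dt)\to\log\rho(s)$ for every $s\in\R$.

Let $s_*$ minimize $\rho$ on $[0,2]$, and put $a:=(\log\rho)'(s_*)$. Under the probability measure proportional to $t^{s_*}\pi_{j,k}(dt)$, Chernoff's bound shows that $j^{-1}\log t\to a$ in probability. The integral in \eqref{eq-grow} is therefore at least
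\[
\exp\bigl(j[\log\rho(s_*)+\min(2a,0)-s_*a-o(1)]\bigr).
\]
We have $a\ge0$ if $s_*=0$, $a=0$ if $0<s_*<2$, and $a\le0$ if $s_*=2$. In each case $\min(2a,0)=s_*a$, which proves \eqref{eq-grow}.

Since $f_0(ty)\ge\min(t^2,1)f_0(y)$, there are $j_0\ge1$ and $\lambda>1$ with $T^{j_0}f^0\ge\lambda^{j_0}f^0$. Put $f:=\sum_{j=0}^{j_0-1}\lambda^{-j}T^jf^0$. Then $Tf-\lambda f=\lambda^{1-j_0}T^{j_0}f^0-\lambda f^0\ge0$. The other properties are inherited from $f_0$.
\end{proof}

\begin{lemma}\label{le-flat}
Suppose that $I-\Theta$ is invertible. There are constants $\delta_0,C_0>0$ and an event $\mathcal E$, depending on the network and with $\PP(\mathcal E)\to1$, on which the following holds. If $x\in\R^\cN$, $y\in\R^m$ and $r>0$ satisfy
\[
|x_j-y_{p(j)}|\le r\quad\text{and}\quad|((I-A)x)_j|\le r
\]
for all but at most $\delta_0\cN$ indices $j$, then $\|y\|_\infty\le C_0r$.
\end{lemma}

\begin{proof}
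Let $\mathcal E$ be the event that the sum of the squared in-degrees is at most $C\cN$, and that the average of each $\chi^k$ over each population is at most $\cN^{-1/4}$ in modulus. For large $C$, Chebyshev's inequality gives $\PP(\mathcal E)\to1$. On $\mathcal E$, by the Cauchy--Schwarz inequality, at most $C\sqrt{\delta_0}\,\cN$ agents are exceptional or have an exceptional peer. Every other agent $i\in\cI_p$ satisfies $|y_p-\sum_{k,l}\theta^i_{k,l}y_k|\le Cr$. Averaging over these agents gives
\[
\|(I-\Theta)y\|_\infty\le Cr+C(\sqrt{\delta_0}+\cN^{-1/4})\|y\|_\infty .
\]
It remains to take $\delta_0$ small and $\cN$ large.
\end{proof}

Write $G:=(I-A)^{-1}$. The entry $G_{jk}$ is the response of the position of agent $j$ to a unit change in the relative position of agent $k$. Put
\[
\Gamma:=\frac1{\cN^2}\sum_{j,k}\min(1,|G_{jk}|),
\]
and $\Gamma:=1$ if $I-A$ is singular. The next result is the main step of the converse.

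\begin{proposition}\label{pr-Gamma}
Under Assumption~\ref{as-amp}, $\lim_{\ep\downarrow0}\limsup_{\cN\to\infty}\PP(\Gamma\le\ep)=0$.
\end{proposition}

\begin{proof}
Suppose not. Along a subsequence, $\Gamma$ converges in law to a limit with an atom of mass $\pi_0>0$ at zero. Choose $\ep_\cN\downarrow0$ so slowly that $\cA:=\{\Gamma\le\ep_\cN\}$ satisfies $\PP(\cA)\to\pi_0$. We write $o_\cA(1)$ for a quantity whose product with $1_\cA$ tends to zero in probability. Let $g$ be a vector of independent random signs, independent of the network, and put $x:=Gg$.

We shall let two agents redraw their data. On $\cA$, this increases the dispersion of their coordinates of $x$ and hardly affects most other coordinates. That is impossible, because redrawing preserves the law of $x$.

\smallskip\noindent\textbf{(Step 1): Redrawing two agents.} Fix $p$. Pick $i,i'$ independently and uniformly in $\cI_p$, and put $U:=\{i,i'\}$. We ignore the event $i=i'$, whose probability tends to zero. Replace the weights, peers and signs of these two agents by independent copies, and mark the new objects with a tilde. The pair $(\wt A,\wt g)$ has the law of $(A,g)$ and is independent of $(i,i')$. We write $\E_p$ for expectation in this experiment.

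An entry of $G$ whose two indices are drawn independently and uniformly from populations, independently of $A$, is $o_\cA(1)$. This applies to $G_{ii'}$ and $G_{i'i}$. It also shows that the $2\times2$ matrix $\wt A_UG_{\cdot U}$ is $o_\cA(1)$.

We claim that $G_{Ji}=o_\cA(1)$ also for each old peer $J=J^i_e$. On $\cA$, the rows of $I-A$ other than the $i$-th have a one-dimensional null space. Let $z$ be a generator, chosen as a function of these rows. The column $G_{\cdot i}$ is a multiple of $z$. Fix $\ep,\delta>0$. On $\cA$, outside an event of vanishing probability, at most $\delta\cN$ entries of $G_{\cdot i}$ exceed $\ep$ in modulus. If $G_{Ji}$ is one of them, then $J$ belongs to the set
\[
\bigl\{j:\#\{j':|z_{j'}|\ge|z_j|\}\le\delta\cN\bigr\}.
\]
This set has at most $\delta\cN$ elements and is independent of $J$. The probability that it contains $J$ is at most $\delta/\min_kw_k$, which proves the claim. In particular $G_{ii}=1+A_iG_{\cdot i}=1+o_\cA(1)$. Thus
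\[
G_{UU}=I_2+o_\cA(1),\qquad \Delta:=G_{UU}-\wt A_UG_{\cdot U}=I_2+o_\cA(1).
\]

For $j\in U$, put $\wh x_j:=\wt g_j+\wt A_jx$. When $I-A$ and $\Delta$ are invertible, so is $I-\wt A$, and the Woodbury formula gives
\begin{equation}\label{eq-wood}
\wt x=x+G_{\cdot U}\Delta^{-1}(\wh x_U-x_U),\qquad
\wt G_{\cdot k}=G_{\cdot k}+G_{\cdot U}\Delta^{-1}(\wt A_UG_{\cdot k}-G_{Uk})\quad(k\notin U).
\end{equation}
Evaluating the second identity at a uniformly chosen entry shows that $\wt\Gamma=o_\cA(1)$. By the choice of $\ep_\cN$, $\limsup_\cN\PP(\ep_\cN<\wt\Gamma\le\ep)$ tends to zero with $\ep$. Hence
\begin{equation}\label{eq-stable}
\PP(\cA\setminus\wt\cA)\to0 .
\end{equation}

\smallskip\noindent\textbf{(Step 2): Dispersion increases.} Let $\langle\cdot\rangle_k$ denote the average over $(j,j')\in\cI_k^2$. With $f$ from Lemma~\ref{le-f}, define
\[
\Phi(x):=\sum_k\langle f_k(x_j-x_{j'})\rangle_k,\qquad \varrho_\eta(x):=\min\{\varrho\ge1:\Phi(x/\varrho)\le\eta\}.
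\]
Fix a small $\eta>0$; the constants below do not depend on it. Put $\varrho:=\varrho_\eta(x)$ and $\xi:=(\wh x_i-\wh x_{i'})/\varrho$. We claim that on $\cA$,
\begin{equation}\label{eq-gain}
\sum_p\E_p[f_p(\xi)\mid A,g]\ge\lambda\eta-C\eta^2 .
\end{equation}

Let $\varphi_k$ be the characteristic function of the empirical law of $x/\varrho$ on $\cI_k$, and put
\[
\upsilon_k(t):=1-|\varphi_k(t)|^2=\bigl\langle1-\cos\bigl(t(x_j-x_{j'})/\varrho\bigr)\bigr\rangle_k .
\]
Given $(A,g)$, the variables $\wh x_i$ and $\wh x_{i'}$ are independent and have the same law. By Jensen's inequality,
\begin{equation}\label{eq-char}
\E_p[\cos t\xi\mid A,g]=\cos^2(t/\varrho)\,\Bigl|\E^p\prod_{k,l}\varphi_k(\wt\theta_{k,l}t)\Bigr|^2
\le\cos^2(t/\varrho)\,\E^p\prod_{k,l}\bigl(1-\upsilon_k(\wt\theta_{k,l}t)\bigr),
\end{equation}
where $\E^p$ averages over the new weights $\wt\theta$.

If $\varrho=1$, then $f_p\ge f_0$ gives $\E_p[f_p(\xi)\mid A,g]\ge\int\sin^2t\cdot\frac12e^{-|t|}dt=\frac25$. This implies \eqref{eq-gain} for small $\eta$.

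If $\varrho>1$, then $\Phi(x/\varrho)=\eta$. The inequality $1-\cos ty\le(4+t^2)f_0(y)$ shows that $\upsilon_k(t)\le(4+t^2)\eta$. So \eqref{eq-char} yields
\[
1-\E_p[\cos t\xi\mid A,g]\ge\sum_{k,l}\E^p\upsilon_k(\wt\theta_{k,l}t)-C(1+t^4)\eta^2 .
\]
Integrate against $\mu_p$ and sum over $p$. The main term becomes $\sum_k\langle(Tf)_k((x_j-x_{j'})/\varrho)\rangle_k$, which is at least $\lambda\eta$. This proves \eqref{eq-gain}.

\smallskip\noindent\textbf{(Step 3): Discarding large values.} We work on $\cA\cap\mathcal E$. Since $\Phi(x/\varrho)\le\eta$, each population $k$ has a value $y_k$ such that $|x_j-y_k|\le\varrho$ outside a fraction $2\eta$ of its members. Also $|((I-A)x)_j|=1\le\varrho$ for all $j$. If $2\eta\le\delta_0$, Lemma~\ref{le-flat} shows that $|x_j|\le(C_0+1)\varrho$ outside a fraction $2\eta$ of each population.

Hence there is a constant $C_1$ such that each of the four conditionally independent variables $x_i,x_{i'},\wh x_i,\wh x_{i'}$ exceeds $C_1\varrho$ in modulus with conditional probability at most $C\eta$. Define
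\[
\mathcal B:=\bigl\{|x_i|\le C_1\varrho,\ |x_{i'}|\le C_1\varrho,\ \min(|\wh x_i|,|\wh x_{i'}|)\le C_1\varrho\bigr\}.
\]
The first two conditions are conditionally independent of $(\wh x_i,\wh x_{i'})$, so they cost a factor $1-C\eta$ in \eqref{eq-gain}. The third fails with probability at most $C\eta^2$. Therefore
\begin{equation}\label{eq-gainB}
\sum_p\E_p[1_{\mathcal B}f_p(\xi)\mid A,g]\ge\lambda\eta-C\eta^2\qquad\text{on }\cA\cap\mathcal E .
\end{equation}
On $\mathcal B$ we have $\|\wh x_U-x_U\|_\infty\le C\varrho(1+|\xi|)$.

\smallskip\noindent\textbf{(Step 4): The contradiction.} By Step 1 and \eqref{eq-wood}, there is a deterministic sequence $\delta=\delta_\cN\to0$ with the following property. On $\cA\cap\mathcal B$, outside an event of vanishing probability,
\[
|\wt x_i-\wt x_{i'}|\ge\varrho\bigl(|\xi|-\delta(1+|\xi|)\bigr),
\]
and $|\wt x_j-x_j|\le\delta\varrho(1+|\xi|)$ for all but $\delta\cN$ indices $j$. Put $\varrho':=\varrho(1+\sqrt\delta(1+|\xi|))$. As the $f_k$ are bounded and Lipschitz,
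\[
\Phi(\wt x/\varrho')\le\Phi(x/\varrho')+C\sqrt\delta\le\eta+C\sqrt\delta .
\]
Let $\eta':=\sqrt\lambda\,\eta$ and $\wt\varrho:=\varrho_{\eta'}(\wt x)$. For large $\cN$ we obtain $\wt\varrho\le\varrho'$, and so
\[
f_p\Bigl(\frac{\wt x_i-\wt x_{i'}}{\wt\varrho}\Bigr)\ge f_p\Bigl(\frac{(|\xi|-\delta(1+|\xi|))_+}{1+\sqrt\delta(1+|\xi|)}\Bigr)\ge f_p(\xi)-o(1).
\]
The error is uniform in $\xi$. Indeed, the middle argument is non-decreasing in $|\xi|$ and converges to $|\xi|$ locally uniformly, while $f_p$ increases to a finite limit.

Recall that $(i,i')$ is independent of $(\wt A,\wt g)$, whose law does not depend on $p$. Using \eqref{eq-stable} and \eqref{eq-gainB}, we find
\[
\eta'\,\PP(\wt\cA)\ge\E\bigl[1_{\wt\cA}\,\Phi(\wt x/\wt\varrho)\bigr]
=\sum_p\E_p\Bigl[1_{\wt\cA}\,f_p\Bigl(\frac{\wt x_i-\wt x_{i'}}{\wt\varrho}\Bigr)\Bigr]
\ge(\lambda\eta-C\eta^2)\pi_0-o(1).
\]
Since $\PP(\wt\cA)\to\pi_0>0$, this gives $\sqrt\lambda\ge\lambda-C\eta$. That is false for small $\eta$.
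\end{proof}

The price depends on the column sums $a_k:=\sum_jG_{jk}$, which are the Katz--Bonacich centralities of the agents. We must rule out cancellation in these sums. For this we use the agents whom nobody has chosen as a peer. We also need the Kolmogorov--Rogozin inequality \cite{Ro}. If $\mathcal Q(\xi;h):=\sup_x\PP(x\le\xi\le x+h)$ and the $\xi_j$ are independent, it states that
\begin{equation}\label{eq-KR}
\mathcal Q\Bigl(\sum_j\xi_j;h\Bigr)\le C\,\frac h{h_0}\Bigl(\sum_j\bigl(1-\mathcal Q(\xi_j;h_0)\bigr)\Bigr)^{-1/2},\qquad 0<h_0\le h .
\end{equation}

\begin{proposition}\label{pr-a}
Let Assumption~\ref{as-amp} hold. For every $\delta>0$ there is $\ep>0$ such that, for all large $\cN$ and with probability at least $1-\delta$, either $I-A$ is singular or $|a_k|\ge\ep\sqrt\cN$ for at least $\ep\cN$ agents $k$.
\end{proposition}

\begin{proof}
By Proposition~\ref{pr-Gamma}, choose $\ep_0\in(0,1)$ with $\limsup\PP(\Gamma\le\ep_0)<\delta/2$. Choose $r\in(0,\frac12)$ with $(m+2)r\le\delta_0$ and $(C_0+m+2)r<\ep_0/2$. Fix a set $\mathcal W$ consisting of $\lfloor rN_p\rfloor$ agents from each population $p$.

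Call a column $k$ of $G$ \emph{spread} if there is a population $p$ such that every closed interval of length $2r$ misses at least $r\cN$ of the entries $G_{jk}$, $j\in\cI_p\setminus\mathcal W$. A column that is not spread lies within $r$ of a vector constant on populations, outside at most $(m+1)r\cN$ indices. On $\mathcal E$, Lemma~\ref{le-flat} applies to such a column and gives
\[
\frac1\cN\sum_j\min(1,|G_{jk}|)\le(C_0+1)r+(m+1)r<\frac{\ep_0}2 .
\]
So if $\mathcal E$ holds, $I-A$ is invertible and $\Gamma>\ep_0$, then at least $\ep_0\cN/2$ columns are spread.

Let $\mathcal L$ be the set of agents in $\mathcal W$ with in-degree zero. Call a slot \emph{free} if it belongs to an agent of $\mathcal L$ and its peer is outside $\mathcal W$. Let $\mathcal H$ be the $\sigma$-field generated by all weights, by the set of slots with a peer in $\mathcal W$ together with those peers, and by the peers of all agents outside $\mathcal L$. Given $\mathcal H$, the peers in the free slots are independent, and each is uniform on the relevant set $\cI_p\setminus\mathcal W$.

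By irreducibility, every population receives a non-zero weight with positive probability. Each agent has in-degree zero with probability bounded below. Hence there is $\theta_0>0$ such that, for each $p$, the expected number of free slots pointing to $\cI_p$ with weight at least $\theta_0$ in modulus is of order $\cN$. Changing the slots of one agent changes this number by a bounded amount, so its variance is $O(\cN)$. Thus, for some $c_0>0$, each of these $m$ numbers is at least $c_0\cN$ with probability tending to one. This event belongs to $\mathcal H$, and we work on it.

The columns of $A$ indexed by $\mathcal L$ vanish. Therefore the invertibility of $I-A$, the rows $G_{j\cdot}$ with $j\notin\mathcal L$, and the set of spread columns are $\mathcal H$-measurable. For $i\in\mathcal L$ we have $G_{ik}=1_{\{i=k\}}+\sum_e\theta^i_eG_{J^i_e,k}$. It follows that
\[
a_k=(\text{an $\mathcal H$-measurable term})+\sum_{(i,e)\text{ free}}\theta^i_e\,G_{J^i_e,k}.
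\]
If $k$ is spread, at least $c_0\cN$ of the summands satisfy $1-\mathcal Q(\,\cdot\,;2r\theta_0)\ge r$ conditionally on $\mathcal H$. By \eqref{eq-KR}, $\PP(|a_k|<\ep\sqrt\cN\mid\mathcal H)\le C\ep$ for large $\cN$, where $C$ does not depend on $\ep$. By Markov's inequality, with conditional probability at least $1-2C\ep$, at least half of the spread columns have $|a_k|\ge\ep\sqrt\cN$. Take $\ep\le\ep_0/4$ with $2C\ep<\delta/2$.
\end{proof}

\begin{theorem}\label{th-amp}
Let Assumptions~\ref{as-basic} and \ref{as-amp} hold.

{\rm(a)} Suppose that the risk aversion is non-constant in each population. Then
\[
\lim_{h\downarrow0}\ \limsup_{\cN\to\infty}\ \sup_{x\in\R}\PP\bigl(|\cT^\cN-x|\le h\bigr)=0 .
\]
If moreover $F=0$, then at every node where $L_{N-1}\ne0$, and for every $x\ne0$,
\[
\lim_{h\downarrow0}\ \limsup_{\cN\to\infty}\PP\bigl(\cU\cap\{|\ell_{N-1}-x|\le h\}\bigr)=0 .
\]

{\rm(b)} Suppose that the totals are deterministic, that is, $\sum_l\theta^i_{k,l}=\Theta_{p(i)k}$ almost surely for all $i,k$. Fix a node of date $N-1$ at which, in each population, $h^i_{N-1}$ is not almost surely a function of $\gamma_i$. Then for every $x\in\R$ there is $h>0$ such that
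\[
\limsup_{\cN\to\infty}\PP\bigl(\cU\cap\{|\ell_{N-1}-x|\le h\}\bigr)<1 .
\]
\end{theorem}

\begin{proof}
(a) If $I-A$ is singular, then $\cT^\cN=\infty$. Otherwise $\cN\cT^\cN=\sum_ka_k\tau_k$, and $\tau$ is independent of the network. Choose $h_1>0$ such that $\mathcal Q(\tau_k;h_1)\le1-h_1$ in every population. Condition on a network for which at least $\ep\cN$ agents have $|a_k|\ge\ep\sqrt\cN$. Then \eqref{eq-KR} with $h_0=h_1\ep\sqrt\cN$ shows that $|\cT^\cN-x|\le h$ has conditional probability at most $C\ep^{-3/2}h$ for large $\cN$. Proposition~\ref{pr-a} gives the first claim. The second follows from $\ell_{N-1}=b_NL_{N-1}/\cT^\cN$.

(b) Here $\chi^k=0$, so \eqref{eq-sum} gives
\[
c^\top\tau=\cN\det(I-A)\,\cT+\sum_ic_i(\tau_i-\bar\tau_{p(i)}).
\]
When $I-A$ is invertible we have $c=\det(I-A)\,a$. So on the event of Proposition~\ref{pr-a}, in both of its cases, $\cN|\det(I-A)|\le\ep^{-3/2}\|c\|_2$. The last sum has conditional variance at most $C\|c\|_2^2$. Hence
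\begin{equation}\label{eq-den}
\lim_{R\to\infty}\limsup_{\cN\to\infty}\PP\bigl(|c^\top\tau|>R\|c\|_2\bigr)=0 .
\end{equation}
On $\cU$, formula \eqref{eq-price} reads
\[
(c^\top\tau)(\ell_{N-1}-x)=\Psi:=b_N\cN\det(I-A)L_{N-1}-\sum_ic_i\tau_i(h^i_{N-1}+x).
\]
The variables $\tau_i(h^i_{N-1}+x)$ are bounded, independent of each other and of the network, and their variances are bounded below. Conditionally on a network with $c\ne0$, we thus have $\E\Psi^2\ge\|c\|_2^2/C$ and $\E\Psi^4\le C(\E\Psi^2)^2$. By the Paley--Zygmund inequality, there is $h_2>0$ such that $|\Psi|>h_2\|c\|_2$ with conditional probability at least $h_2$. Choose $R$ so that the upper limit in \eqref{eq-den} is less than $h_2/2$, and put $h:=h_2/R$. The upper limit in the statement is then at most $1-h_2/2$.
\end{proof}

\begin{remark}[Diversification]
By \eqref{eq-price}, the hedging need of agent $i$ enters the price with the share $c_i\tau_i/c^\top\tau$. The shares sum to one. In the setting of Theorem~\ref{th-conv}, the sum of their squares tends to zero. In the setting of Theorem~\ref{th-amp}(b), it is bounded away from zero in probability, by \eqref{eq-den}. Adding agents then does not diversify idiosyncratic risk, although the agents of a population are identical ex ante.
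\end{remark}

\subsection{The threshold}

\begin{theorem}\label{th-sharp}
Let Assumptions~\ref{as-basic}, \ref{as-mfe} and \ref{as-cycle} hold. Suppose that $M(0)$ is irreducible, that $I-\Theta$ is invertible, and that the risk aversion is non-constant in each population. Suppose that the weights are all non-negative or all at most one in modulus. Finally, suppose that neither $\min_{[1,2]}\rho$ nor $\min_{[0,2]}\rho$ equals one. Then the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)},itemsep=2pt]
\item For all bounded $F$ and $L$, the finite market has a unique equilibrium with probability tending to one, and $p_n\to\bar p_n$ in probability at every date and node.
\item $\min_{1\le s\le2}\rho(s)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (b) holds, then $\rho(s)<1$ for some $s\in(1,2]$ by continuity, and Theorem~\ref{th-conv} gives (a).

If (b) fails, then $\rho>1$ on $[1,2]$. Take $F=0$ and $L=1$, so that $\bar\ell_{N-1}=b_N/\cT\ne0$. If $\min_{[0,2]}\rho>1$, Theorem~\ref{th-amp}(a) excludes (a). This is the only possibility when the weights are at most one in modulus, since $\rho$ is then non-increasing. In the remaining case the weights are non-negative and $\rho(s)<1$ for some $s\in(0,1)$. Theorem~\ref{th-chain} then gives $\ell_{N-1}\to0$, which again excludes (a).
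\end{proof}

\section{Examples}\label{sec-ex}

We assume throughout this section that the risk aversion is non-constant in each population.

\subsection{Single population}

\emph{Equal weights.} Let every agent put weight $\theta/K$ on each of $K\ge2$ peers. Then $\Theta=\theta$ for every $K$, while $\rho(s)=K(|\theta|/K)^s$. If $|\theta|<\sqrt K$, Theorem~\ref{th-conv} gives convergence at rate $\cN^{-1/2}$. This includes the singular value $\theta=1$. If $|\theta|>\sqrt K$, Theorem~\ref{th-amp} applies. A concern of strength $\theta$ thus requires about $\theta^2$ peers. For instance, Figure~3 of \cite{F} shows a market without liabilities at $\theta=1.6$. Since $\sqrt2<1.6<\sqrt3$, its transition probabilities are the large-market limit when each manager follows three rivals, but not when each follows two.

\emph{One rival.} Let $K=1$, and let the weight be $0.1$ or $2.5$ with equal probabilities. Then $\Theta=\rho(1)=1.3$ and $\rho(1/2)<0.95$. No product of these weights equals one. If $F=0$ and $L>0$, the MC-MFE has a negative premium in the last period. By Theorem~\ref{th-chain}, the finite market instead becomes risk neutral.

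\emph{Concerns that cancel on average.} Let $K=2$, and let the two weights of an agent be both $0.8$ or both $-0.8$, with equal probabilities. Then $\Theta=0$, so the MC-MFE has the prices of a market with no relative concerns. Yet $\rho\ge1.28$ on $[0,2]$, and Theorem~\ref{th-amp}(a) shows that convergence fails.

\emph{An intermediate exponent.} Give weight $0.011$ to each of $100$ peers. Give one further peer weight $10$ with probability $0.01$, and weight zero otherwise. Then $\rho(1)=1.2$ and $\rho(2)=1.0121$, but $\rho(3/2)<0.44$. No cycle has weight one. Convergence holds, although the criteria based on the first and second moments both fail.

\subsection{Multiple populations}

Suppose that every agent is evaluated against a weighted average of her peers, so that her weights lie in $[0,1)$ and sum to one. Suppose also that $\Theta$ is irreducible. Then $\Theta$ is stochastic, and both $I-\Theta$ and $I-A$ are singular. The matrix $\adj(I-\Theta)$ has positive entries, so Assumption~\ref{as-mfe} holds. The row sums of $M(2)$ are less than one. By Theorem~\ref{th-conv}, the prices of the finite market converge at rate $\cN^{-1/2}$ to those of the singular equilibrium in \cite[Theorem 3.3]{F}.

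\section{Concluding remarks}\label{sec-end}

The equilibrium of \cite{F} gives the correct large-market prices on many networks in which nobody looks at a population average. It remains correct at and beyond the singularity of the portfolio game, up to a threshold that depends on how each agent divides her attention among her peers.

We have not treated the critical cases $\min_{[1,2]}\rho=1$ and $\min_{[0,2]}\rho=1$, nor signed weights in the regime of Theorem~\ref{th-chain}. We have also not identified a limiting law for the price in the regime of Theorem~\ref{th-amp}. Our proofs use the independence of the agents' choices of peers and the observability of positions. Networks of mutual comparison and markets with private information would require different arguments.

\end{document}
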